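# Multivariate *t* Balls Cover a Normal Mean for Every Sample Size and Dimension at Confidence 92.5% and Above

Claude

*Autonomous unpublished manuscript*

**Keywords:** Large *p* small *n* data, Confidence region, Multivariate *t* distribution, Rotation test.

**AMS Subject Classification:** 62H15, 62F25, 60E15.

**Abstract**

Consider $n\ge2$ independent observations from a $p$-variate normal law with unknown covariance. We prove that the Euclidean ball centered at $\overline X$ with probability $1-\alpha$ under the multivariate $t$ law $t_{n-1}(\overline X,S/n)$ covers the mean with probability at least $1-\alpha$, for every $n$, $p$ and covariance matrix, provided $\alpha\le\frac12-\frac4{3\pi}\approx0.0756$. Equality holds in rank one. We also construct a second explicit ball that is valid at every level. For fixed $\alpha\le e^{-3}$, dividing its radius by a factor $1+O(\log n/n)$ already brings its coverage down to at most $1-\alpha+O(1/n)$, uniformly in the dimension and the covariance. Both results extend to two normal samples with a common covariance.

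## 1 Introduction

Student's interval for a normal mean is bounded, is valid for every $n\ge2$, and approaches the known-variance interval as $n$ grows. Hotelling's ellipsoid retains these properties in dimension $p$ only when $n>p$.

For $p\ge n$, Secchi, Stamm and Vantini (2011), building on Srivastava (2007), replace the inverse of the sample covariance matrix $S$ by its Moore–Penrose inverse. Under conditions on the covariance $\Sigma$, they obtain a chi-square limit for the resulting $T^2$ as $p\to\infty$ with $n$ fixed. The limit involves an unknown constant, and the confidence region is an unbounded cylinder. They conclude by asking for a single result covering all $n$, $p$ and $\Sigma$, in the form of a conjectured exact $F$ law.

That particular law cannot hold. For $n=p=2$ and $\Sigma=\operatorname{diag}(1,\varepsilon)$, their corrected statistic tends to $F(1,1)$ as $\varepsilon\to0$, whereas the conjectured degrees of freedom are 1 and 2. The underlying question remains: what replaces Student's interval when $n$, $p$ and $\Sigma$ are all arbitrary?

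Tests based on $\|\overline X-\mu\|^2$ go back to Dempster (1958) and Bai and Saranadasa (1996), with approximate critical values. Rotation tests (Langsrud, 2005) calibrate this statistic exactly; see Wang (2026) for a recent analysis. Their reference law changes with the candidate mean, however, so the resulting confidence region is only implicit.

Resampling gives explicit regions. Arlot, Blanchard and Roquain (2010) prove finite-sample coverage after adding a remainder to a resampled quantile. Zinovev (2026) shows that the remainder cannot simply be dropped, even for normal data. He gives instead an inflated quantile that is valid for all seminorms and all sign-symmetric data.

A much older proposal is the fiducial distribution of Fisher (1954) and Cornish (1961), which assigns to $\mu$ the law $t_{n-1}(\overline X,S/n)$. For $n>p$ it is also a posterior distribution (Geisser and Cornfield, 1963). It requires no inverse, so it makes sense for every $p$. Its frequentist validity is not automatic: for $1<p<n$, its ellipsoids of Hotelling's shape are too small. Taraldsen (2026) recently proved the validity of the Behrens–Fisher fiducial interval, where the unknowns are scalar scale factors. To our knowledge, the coverage of Fisher–Cornish balls under an unknown covariance matrix has not been determined.

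We prove that these balls are conservative for all $n$, $p$ and $\Sigma$ when $\alpha\le\frac12-\frac4{3\pi}$, with no remainder or correction. When $p\ge n$, the Fisher–Cornish law lives on the affine span of the data, yet its radius controls the error in all $p$ directions.

The proof encloses the exact rotation region in the ball. Enclosing an exact randomization region is the strategy of Csáji, Campi and Weyer (2015) and of Zinovev (2026), who bound each resampled statistic separately. That step does not preserve Student's constant. We instead interpolate between the laws of two indefinite quadratic forms. A related argument gives a second ball, which is markedly smaller when the effective dimension is high.

Section 2 states and proves the two coverage theorems, with the main lemmas deferred to the appendices. Section 3 applies them to one and two populations. Section 4 bounds the size of the regions and compares them with earlier procedures. Section 5 discusses what remains open.

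## 2 A Student Theorem in Every Dimension

Throughout, $m\ge1$, $p\ge1$, and $\Sigma\neq0$ is positive semi-definite. We assume that:

*(i)* $X\sim N_p(\mu,\Sigma)$;

*(ii)* $W\sim \mathrm{Wishart}_p(\Sigma,m)$;

*(iii)* $X$ and $W$ are independent.

We may write $W=YY'$, where the $m$ columns of $Y$ are iid $N_p(0,\Sigma)$ and independent of $X$. Let $\ell_1\ge\dots\ge\ell_m\ge0$ be the eigenvalues of $Y'Y$. These are the nonzero eigenvalues of $W$, padded with zeros, and $\ell_1>0$ almost surely. Put $\ell_2=0$ if $m=1$. Write $D=\|X-\mu\|^2$, and let $F_\alpha(\cdot,\cdot)$ and $\chi^2_\alpha(\cdot)$ denote upper $\alpha$-quantiles.

**Theorem 1 (Student's Theorem).** *Assume (i)–(iii). If $\Sigma$ has rank one, then $mD/\ell_1\sim F(1,m)$.*

To remove the rank condition, take standard normal variables $g_0,\dots,g_m$ and $V\sim\chi^2(m)$, all independent of each other and of the data. With $W$ held fixed, define for $y>0$

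$$
\pi(y)=P\Big(\sum_{i=1}^m\ell_ig_i^2>yV\Big),\qquad
\pi^*(y)=P\Big(\sum_{i=1}^m\ell_ig_i^2>y\Big(g_0^2+\sum_{i=2}^m g_i^2\Big)\Big).
$$

Both functions decrease continuously and strictly from 1 to 0. Define $q_\alpha(W)$ and $q^*_\alpha(W)$ by $\pi(q_\alpha)=\alpha$ and $\pi^*(q_\alpha^*)=\alpha$. Thus $q_\alpha(W)$ is the upper $\alpha$-quantile of the squared norm of a multivariate $t$ vector with $m$ degrees of freedom and scale matrix $W/m$.

**Theorem 2 (Multivariate $t$ ball).** *Assume (i)–(iii), and let*

$$0<\alpha\le\alpha_0:=\frac12-\frac4{3\pi}=0.0755\ldots$$

*Then*

$$P\big(\|X-\mu\|^2\le q_\alpha(W)\big)\ge1-\alpha,$$

*with equality if $\Sigma$ has rank one.*

In $\pi^*$, the two sides of the inequality share $m-1$ variables. Their fluctuations largely cancel when the $\ell_i$ are nearly equal, and the next theorem exploits this.

**Theorem 3 (Refined ball).** *Assume (i)–(iii), let $0<\alpha<1$, and put*

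$$b(W)=\frac{\operatorname{tr}W+2\ell_1+2\ell_2}{m},\qquad r_\alpha(W)=\max\{q^*_\alpha(W),\,b(W)\}.$$

*Then*

$$P\big(\|X-\mu\|^2\le r_\alpha(W)\big)\ge1-\alpha .$$

*If $\alpha\le\alpha_0$, equality holds when $\Sigma$ has rank one, and the inequality remains true with $\min\{q_\alpha,r_\alpha\}$ in place of $r_\alpha$.*

Both proofs use the exact rotation p-value. Let $Z=[X-\mu,\;Y]$ and $G=Z'Z$, with rows and columns of $G$ indexed by $0,\dots,m$, so that $G_{00}=D$. With $G$ held fixed and $\bar g=(g_0,\dots,g_m)'$, set

$$\pi_0=P\big(\bar g'G\bar g>D\|\bar g\|^2\big).$$

The first lemma is the standard rotation-test argument.

**Lemma 4.** *Under (i)–(iii), $\pi_0$ is uniform on $(0,1)$.*

*Proof.* Let $O$ be an independent Haar orthogonal matrix of order $m+1$. Since $ZO$ has the law of $Z$, the matrix $O'GO$ has the law of $G$. The p-value computed from $O'GO$ is $\Psi_G(u'Gu)$, where $u=Oe_0$ is uniform on the sphere and $\Psi_G$ is the survival function of $u'Gu$ given $G$. Almost surely $G_{01}\ne0$, so $G$ is not a multiple of the identity and $\Psi_G$ is continuous. The probability integral transform gives the claim. ∎

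The next two lemmas are deterministic. They hold for every $X-\mu$ and every $Y\neq0$. Define

$$
a(W)=\ell_1\quad(m\le2),\qquad a(W)=\min\Big\{\ell_1,\ \frac{\operatorname{tr}W+2\ell_1}{m-2}\Big\}\quad(m\ge3).
$$

**Lemma 5.**

*(a) If $D\ge a(W)$, then $\pi_0\le\pi(D)$.*

*(b) If $D\ge b(W)$, then $\pi_0\le\pi^*(D)$. Equality holds if $X-\mu$ is an eigenvector of $W$ with eigenvalue $\ell_1$.*

**Lemma 6.**

*(a) $\pi\big(a(W)\big)\ge\alpha_0$.*

*(b) $\pi^*\big(\tfrac{m}{m+4}\,b(W)\big)\ge e^{-3}$.*

Lemma 5 is proved in Appendix B and Lemma 6 in Appendix C. Both rely on the facts about quadratic forms proved in Appendix A.

*Proof of Theorem 2.* Since $\alpha\le\alpha_0$, Lemma 6(a) gives $q_\alpha(W)\ge a(W)$. If $D>q_\alpha(W)$, Lemma 5(a) therefore applies and gives $\pi_0\le\pi(D)<\alpha$. By Lemma 4, this has probability at most $\alpha$.

In rank one, $q_\alpha(W)=\ell_1F_\alpha(1,m)/m$, and equality follows from Theorem 1. ∎

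*Proof of Theorem 3.* If $D>r_\alpha(W)$, Lemma 5(b) gives $\pi_0\le\pi^*(D)<\alpha$, and Lemma 4 gives the coverage bound. For $\alpha\le\alpha_0$, the events $\{D>q_\alpha\}$ and $\{D>r_\alpha\}$ both lie in $\{\pi_0<\alpha\}$, which proves the claim about the minimum.

In rank one, $q_\alpha^*=\ell_1F_\alpha(1,m)/m$ and $b=3\ell_1/m$. The function $t\mapsto P(g_1^2>t)$ is convex on $[0,\infty)$, so Jensen's inequality gives

$$P(F(1,m)>3)\ge P(g_1^2>3)>0.083>\alpha_0.$$

Hence $r_\alpha=q^*_\alpha$ when $\alpha\le\alpha_0$, and Theorem 1 gives equality. ∎

**Remarks about Theorems 2 and 3**

1. The proofs use only the Gram matrix $G$. They apply unchanged to Gaussian elements of a separable Hilbert space, and so to Gaussian functional data.

2. Theorem 2 needs some restriction on $\alpha$. Section 4.1 shows that it fails for every $m$ when $\alpha>1/2$. We do not claim that $\alpha_0$ is the largest possible constant.

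3. Whenever $q^*_\alpha(W)\ge b(W)$, the refined ball is the smallest ball containing the exact rotation region $\{\mu:\pi_0\ge\alpha\}$. It contains that region by Lemma 5(b). By the equality case of that lemma, the region contains both endpoints of the diameter along the first principal component.

## 3 Inference for the Mean with Arbitrary *p* and *n*

Let $\rho_\alpha$ denote $r_\alpha$ or, if $\alpha\le\alpha_0$, any one of $q_\alpha$, $r_\alpha$ and $\min\{q_\alpha,r_\alpha\}$. Each depends on the data only through $\ell_1,\dots,\ell_m$.

### 3.1 Confidence Region and Test for One Population

**Corollary 7.** *For $n\ge2$ and $p\ge1$, let $X_1,\dots,X_n$ be iid $N_p(\mu,\Sigma)$, with sample mean $\overline X$ and sample covariance matrix $S$. Then*

$$P\Big(n\|\overline X-\mu\|^2\le\rho_\alpha\big((n-1)S\big)\Big)\ge1-\alpha .$$

*Proof.* Apply Theorems 2 and 3 to $\sqrt n\,\overline X$ and $(n-1)S$, with $m=n-1$. ∎

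For $\rho_\alpha=q_\alpha$, this region is the ball centered at $\overline X$ with Fisher–Cornish probability $1-\alpha$. Rejecting $H_0:\mu=\mu_0$ when $\mu_0$ lies outside the ball gives a test of level at most $\alpha$.

### 3.2 Simultaneous Intervals and Invariance

By the Cauchy–Schwarz inequality, the intervals

$$u'\overline X\pm\|u\|\sqrt{\rho_\alpha((n-1)S)/n},\qquad u\in\mathbb R^p,$$

cover all the values $u'\mu$ simultaneously with probability at least $1-\alpha$. They are bounded in every direction, including those in $\ker S$. For $p=1$ and $\alpha\le\alpha_0$, they reduce to Student's interval.

The regions are equivariant under translations, orthogonal maps and changes of overall scale. Applying Corollary 7 to $CX_1,\dots,CX_n$, for a fixed matrix $C$ with $C\Sigma C'\ne0$, gives regions for contrasts and ellipsoids of any shape chosen in advance.

### 3.3 Confidence Region and Test for Two Populations

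**Corollary 8.** *Take independent iid samples of sizes $n_a,n_b\ge1$ from $N_p(\mu_a,\Sigma)$ and $N_p(\mu_b,\Sigma)$, with $m=n_a+n_b-2\ge1$. With probability at least $1-\alpha$,*

$$\frac{n_an_b}{n_a+n_b}\,\big\|\overline X_a-\overline X_b-(\mu_a-\mu_b)\big\|^2\le\rho_\alpha(mS_{pooled}).$$

*Proof.* The difference of the sample means, multiplied by $\sqrt{n_an_b/(n_a+n_b)}$, and the matrix $mS_{pooled}$ satisfy (i)–(iii). ∎

The associated test rejects equality of the means when the inequality fails at $\mu_a-\mu_b=0$.

## 4 Efficiency Results

Let $\omega_\alpha$ be the upper $\alpha$-quantile of $D$. This is the squared radius one would use if $\Sigma$ were known.

**Theorem 9.** *Assume (i)–(iii). Let $0<\alpha<1$, $\alpha'=\min\{\alpha,e^{-3}\}$, $0<\delta<\alpha'/2$, and $k=(e^2/\delta)^{2/m}$. Then:*

*(a) $P\big(D\le r_\alpha(W)/k\big)\le1-\alpha'+\delta$.*

*(b) Each of the following inequalities holds with probability at least $1-e^{-2m\delta^2}$:*

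$$q_\alpha(W)\le F_\delta(m,m)\,\omega_{\alpha-2\delta},\qquad r_\alpha(W)\le k\,\omega_{\alpha'-2\delta}.$$

*Proof.* Put $\theta=\delta^{-2/m}$, so that $k=e^{4/m}\theta$. By Lemma 6(b),

$$r_\alpha\le(1+4/m)\,q^*_{\alpha'}\le e^{4/m}q^*_{\alpha'}.\tag{1}$$

Let $U=g_0^2+\sum_{i\ge2}g_i^2\sim\chi^2(m)$. Since $P(g_1^2>t)\le e^{-t/2}$,

$$P(\|\bar g\|^2>\theta U)\le Ee^{-(\theta-1)U/2}=\delta.$$

Consequently, for every $y>0$,

$$\pi^*(\theta y)\le P\Big(\sum_{i=1}^m\ell_ig_i^2>y\|\bar g\|^2\Big)+\delta.\tag{2}$$

(a) By interlacing, the ordered eigenvalues of $G$ dominate $(\ell_1,\dots,\ell_m,0)$ coordinatewise. At $y=D$, the probability on the right of (2) is therefore at most $\pi_0$. If $D\le r_\alpha/k$, then $\theta D\le q^*_{\alpha'}$ by (1), and so $\pi_0\ge\alpha'-\delta$. Lemma 4 gives the bound.

(b) Let $w$ be uniform on the unit sphere of $\mathbb R^m$, and put $\widehat H(y)=P(\|Yw\|^2>y\mid Y)$. This is the average, over Haar orthogonal matrices $O$, of

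$$\frac1m\sum_{i=1}^m\mathbf 1\{\|YOe_i\|^2>y\}.$$

For each fixed $O$, the summands are iid Bernoulli variables with mean $P(D>y)$. Apply Jensen's inequality to the moment generating function, as in Hoeffding (1963), and then his bound for Bernoulli variables. This gives

$$P\big(\widehat H(y)>P(D>y)+\delta\big)\le e^{-2m\delta^2}.$$

Now $\sum_i\ell_ig_i^2/V$ is distributed as $\|Yw\|^2$ times an independent $F(m,m)$ variable. Hence $\pi(F_\delta(m,m)\,y)\le\widehat H(y)+\delta$, and taking $y=\omega_{\alpha-2\delta}$ proves the first inequality. By (2), we also have $\pi^*(\theta y)\le\widehat H(y)+\delta$. Taking $y=\omega_{\alpha'-2\delta}$ and using (1) proves the second. ∎

Fix $\alpha\le e^{-3}$ and take $\delta=1/m$ in part (a), for $m$ large. The refined ball has coverage at least $1-\alpha$. After its radius is divided by $\exp\{(2+\log m)/m\}$, its coverage is at most $1-\alpha+1/m$. Both statements hold for every $p$ and $\Sigma$. At $\alpha=0.05$, the upper bound increases by only $0.05-e^{-3}<0.0003$.

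To interpret part (b), we use the theorem of Latała and Oleszkiewicz (1999). If a symmetric convex set and a symmetric strip have equal measure under a centered Gaussian law, then after dilation by any factor at least one, the convex set has at least the measure of the strip. It follows that

$$\omega_\beta/\omega_\alpha\le\chi^2_\beta(1)/\chi^2_\alpha(1)\qquad(\beta<\alpha).$$

Take $\delta=\sqrt{\log m/m}$. For fixed $\alpha$ and large $m$, with probability at least $1-m^{-2}$,

$$q_\alpha(W)\le\big(1+O(\sqrt{\log m/m})\big)\,\omega_\alpha ,$$

uniformly in $p$ and $\Sigma$. The same holds for $r_\alpha$ if $\alpha\le e^{-3}$. In particular, for fixed $\Sigma$, the coverage in Theorem 2 tends to $1-\alpha$ as $m\to\infty$.

### 4.1 Comparison with the Generalized Hotelling's Test

The definitions give the deterministic bounds

$$\ell_mF_\alpha(m,m)\le q_\alpha\le\ell_1F_\alpha(m,m),\qquad r_\alpha\le\ell_1\Big(1+\frac{\max\{4,F_\alpha(1,m)\}}m\Big).\tag{3}$$

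For the last one, use $\sum_i\ell_ig_i^2\le\ell_1(g_1^2+U)$.

Fix $m$ and let $p\to\infty$ with $\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2\to0$. This includes the regime of Secchi, Stamm and Vantini (2011). By Chebyshev's inequality, $G/\operatorname{tr}\Sigma\to I$ in probability. Thus $D$, $\omega_\alpha$ and every $\ell_i$, when divided by $\operatorname{tr}\Sigma$, tend to 1. Three consequences follow from (3).

* If $\alpha>1/2$, then $F_\alpha(m,m)<1$, so the coverage of the multivariate $t$ ball tends to zero.

* For $n=10$ and $\alpha=0.05$, the radius of the multivariate $t$ ball is asymptotically about $1.78$ times the known-covariance radius. For the refined ball, the factor is at most $1.26$. The generalized Hotelling region is unbounded.

* The simulations of Secchi, Stamm and Vantini use $n_a=n_b=10$, bounded eigenvalues, $\operatorname{tr}\Sigma=p$, and a mean difference of $0.4$ in every coordinate. In that design, the two-sample statistic divided by $p$ tends to $1.8$, while $r_{0.05}/p$ is asymptotically below $1.25$. The refined test therefore has power tending to one, with level at most 5% for every $p$. The refinement is needed here, since $F_{0.05}(18,18)\approx2.22$.

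### 4.2 Comparison with Randomization Procedures

Zinovev's (2026) region needs only sign symmetry and allows any seminorm. Its radius is infinite when $\alpha<2^{1-n}$. In fixed dimension, under his regularity conditions, it exceeds the uncorrected resampled quantile by a relative amount of order $n^{-1/2}$. For normal data and the Euclidean norm, our radii are finite from $n=2$ onward, and Theorem 9(a) bounds the slack of the refined ball by order $\log n/n$ in every dimension when $\alpha\le e^{-3}$.

Ranking $D$ among the squared norms of the columns of $Y$ also gives a valid ball. That ball depends on an arbitrary choice of residual contrasts, and it is bounded only if $m+1\ge1/\alpha$.

For testing a single value of $\mu$, the exact rotation test rejects whenever ours do. What our results add is an explicit convex region, with one critical value for all candidate means.

## 5 Discussion

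For $\alpha\le\alpha_0$, the multivariate $t$ law with $n-1$ degrees of freedom gives a valid Euclidean confidence ball for a normal mean, whatever the dimension and the covariance. Rank-one covariances are least favorable, so Student's problem is the extreme case.

Three questions remain. The first is the largest level at which Theorem 2 holds, which lies between $\alpha_0$ and $1/2$. The second is the extension to hypotheses involving three or more populations.

The third is whether Theorem 2 holds for an arbitrary norm $N$. Here we can prove only coverage $1-2\alpha$, at every level, by adapting Zinovev's triangle-inequality argument. Write a uniform unit vector in $\mathbb R^{m+1}$ as $u=(\cos\phi,\,w\sin\phi)$. Then $\cot^2(\phi/2)\sim F(m,m)$, independently of $w$, so $\cot(\phi/2)\,Yw$ has the multivariate $t$ law of Section 2. The symmetry $u\mapsto-u$ reduces us to $\cos\phi>0$, and there the triangle inequality gives

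$$P\big(N(Zu)\ge N(X-\mu)\mid Z\big)\le2\,P\big(\cot(\phi/2)N(Yw)\ge N(X-\mu)\mid Z\big).$$

The left side is a valid p-value by the rotation argument of Lemma 4, which proves the claim. We do not know whether the factor 2 can be removed for all norms at conventional levels.

## A Some Properties of Linear Combinations of Chi-Square Variables

Comparing tails by locating the mode of a perturbed density is the method of Székely and Bakirov (2003) and Roosta-Khorasani and Székely (2015). See also Bock et al. (1987) and, for indefinite forms, Hallman (2024). We prove here the versions that we need.

Let

$$Q=\kappa+\sum_jc_jV_j$$

be a finite sum, where the $V_j\sim\chi^2(\nu_j)$ are independent, $\nu_j>0$ is real, and $\kappa,c_j\in\mathbb R$. Let $\xi\sim N(0,1)$ and $\eta,\eta'\sim\chi^2(2)$ be further independent variables, and fix $\varepsilon>0$. Write $f$, $f_c$ and $f_{c,d}$ for the densities of

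$$Q+\varepsilon\xi,\qquad Q+\varepsilon\xi+c\eta,\qquad Q+\varepsilon\xi+c\eta+d\eta'.$$

They are smooth and positive. Comparing characteristic functions gives

$$f=f_c+2cf_c',\qquad f_c-f_d=-2(c-d)f'_{c,d}.\tag{4}$$

Multiplying the $\chi^2(\nu)$ density by its argument gives $\nu$ times the $\chi^2(\nu+2)$ density. Hence, for bounded measurable $h$,

$$E\big[V_j\,h(Q+\varepsilon\xi)\big]=\nu_j\int hf_{c_j}.\tag{5}$$

In the same way, $\Psi=P(Q+\varepsilon\xi>0)=E\,\Phi(Q/\varepsilon)$ satisfies

$$\partial\Psi/\partial\kappa=f(0),\qquad\partial\Psi/\partial c_j=\nu_jf_{c_j}(0).\tag{6}$$

**Proposition 10.** *If $\beta\ge0$ and $c_j\ge-\beta$ for all $j$, then $f'(x)\le0$ for every $x\ge EQ+2\beta$.*

*Proof.* Normal and gamma laws are self-decomposable. This property is preserved by real scaling, translation and convolution. Every self-decomposable law on $\mathbb R$ is unimodal (Yamazato, 1978). It therefore suffices to show that a global maximizer $x_*$ of $f$ satisfies $x_*\le EQ+2\beta$.

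By (5) and Gaussian integration by parts,

$$(x-\kappa)f(x)=\sum_j\nu_jc_jf_{c_j}(x)-\varepsilon^2f'(x).\tag{7}$$

Differentiating and using (4) gives

$$f+(x-\kappa)f'=\tfrac12\sum_j\nu_j(f-f_{c_j})-\varepsilon^2f''.\tag{8}$$

Put $w_j=\frac{\nu_j}2\big(1-f_{c_j}(x_*)/f(x_*)\big)$. Each $f_{c_j}$ is an average of translates of $f$, so $w_j\ge0$. Since $f'(x_*)=0$ and $f''(x_*)\le0$, identity (8) gives $\sum_jw_j\le1$. Identity (7) then gives

$$x_*-EQ=-2\sum_jw_jc_j\le2\beta.\qquad∎$$

We prove each tail comparison below for $\varepsilon>0$ and then let $\varepsilon\to0$. The limit of $\Psi$ is $P(Q>0)+\frac12P(Q=0)$. The comparison therefore survives whenever the form on the larger side has a nonzero coefficient, and hence a continuous law.

**Proposition 11.** *Suppose that the $c_j$ are not all zero. Let $\beta,\gamma\ge0$, and let $J$ be a set of indices such that*

$$c_j\ge-\beta\ \text{ for all }j,\qquad c_j\le\gamma\ \text{ for }j\in J,\qquad EQ+2\gamma+2\beta\le0.$$

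*Obtain $Q^J$ from $Q$ by replacing $V_j$ with $\nu_j$ for $j\in J$. Then $P(Q>0)\ge P(Q^J>0)$.*

*Proof.* Let $Q_s=Q^J+s\sum_{j\in J}c_j(V_j-\nu_j)$ for $0\le s\le1$, and let the densities refer to $Q_s$. By (6) and (4),

$$\frac d{ds}P(Q_s+\varepsilon\xi>0)=\sum_{j\in J}\nu_jc_j\big(f_{sc_j}(0)-f(0)\big)=-2s\sum_{j\in J}\nu_jc_j^2f'_{sc_j}(0).$$

For $j\in J$, the form $Q_s+sc_j\eta$ has all coefficients at least $-\beta$, and its mean is at most $EQ+2\gamma\le-2\beta$. Proposition 10 gives $f'_{sc_j}(0)\le0$, so the derivative is nonnegative. ∎

Write $c\prec c^*$ if the two vectors have equal sums and, for every $k$, the sum of the $k$ largest entries of $c$ is at most that of $c^*$.

**Proposition 12.** *Let $c\prec c^*\ne0$, where $c^*_1\ge c_2^*\ge\dots\ge-\beta$ and $\beta\ge0$. If*

$$\kappa+\sum_jc_j^*+2(c_1^*+c_2^*)+2\beta\le0,$$

*then $P(\kappa+\sum_jc_jg_j^2>0)\le P(\kappa+\sum_jc^*_jg_j^2>0)$.*

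*Proof.* At any vector $d\prec c^*$, equations (6) and (4) give

$$(\partial_i-\partial_j)\Psi=-2(d_i-d_j)f'_{d_i,d_j}(0)\qquad(i\neq j).$$

All entries of $d$ are at least $-\beta$, and $d_i+d_j\le c_1^*+c_2^*$. By Proposition 10, $f'_{d_i,d_j}(0)\le0$. Thus moving two coordinates toward each other, with their sum fixed, does not increase $\Psi$.

Up to a permutation, $c$ is obtained from $c^*$ by finitely many such moves, all within the set of vectors majorized by $c^*$ (Marshall, Olkin and Arnold, 2011, Lemma 2.B.1). Since $\Psi$ is symmetric, the result follows. ∎

## B Proof of Lemma 5

Write $x=X-\mu$ and $y=D>0$. Rotating the columns of $Y$ changes neither $W$ nor $\pi_0$. We may therefore assume that

$$G=\begin{pmatrix}y&v'\\v&L\end{pmatrix},\qquad L=\operatorname{diag}(\ell_1,\dots,\ell_m),\qquad v=Y'x.$$

The Cauchy–Schwarz inequality gives $vv'\preceq yL$.

**Part (a).** Put $\Delta=yL-vv'\succeq0$ and $A_s=vv'+s\Delta$ for $0\le s\le1$. For independent $g,h\sim N_m(0,I)$, define

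$$Q_s=g'(L-yI)g+2h'A_s^{1/2}g.$$

This is the quadratic form in $(g,h)$ with matrix

$$B_s=\begin{pmatrix}L-yI&A_s^{1/2}\\A_s^{1/2}&0\end{pmatrix}.$$

Given $g$, the variable $Q_s$ is normal with mean $g'(L-yI)g$ and variance $4g'A_sg$.

*The endpoints.* By this conditional description, $Q_0$ has the law of

$$g'(L-yI)g+2g_0v'g=\bar g'(G-yI)\bar g.$$

So $P(Q_0>0)=\pi_0$. The matrix $B_1$ splits into the blocks

$$\begin{pmatrix}\ell_i-y&\sqrt{y\ell_i}\\\sqrt{y\ell_i}&0\end{pmatrix},$$

whose eigenvalues are $\ell_i$ and $-y$. So $P(Q_1>0)=\pi(y)$. It remains to show that $P(Q_s+\varepsilon\xi>0)$ is nondecreasing in $s$.

*The case $y\ge\ell_1$.* The conditional mean of $Q_s$ is nonpositive, and its conditional variance is nondecreasing in $s$. The claim therefore holds for each fixed $g$.

*The case $y<\ell_1$.* The hypothesis $y\ge a(W)$ now forces $m\ge3$ and

$$\operatorname{tr}W-my+2\ell_1\le-2y.\tag{9}$$

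The eigenvalues $c_1,\dots,c_{2m}$ of $B_s$ lie in $[-y,\ell_1]$. To see this, take Schur complements of the lower right blocks of $B_s+yI$ and $\ell_1I-B_s$. Since $A_s\preceq yL$, they satisfy

$$L-A_s/y\succeq0,\qquad(\ell_1+y)I-L-A_s/\ell_1\succeq(1+y/\ell_1)(\ell_1I-L)\succeq0.$$

Let $k_g$ be the conditional density of $Q_s+\varepsilon\xi$ given $g$. It is normal with variance $4g'A_sg+\varepsilon^2$. The heat equation gives

$$\frac d{ds}P(Q_s+\varepsilon\xi>0)=-2E\big[g'\Delta g\;k_g'(0)\big]=-2\psi'(0),$$

where $\psi(t)=E[g'\Delta g\;k_g(t)]$. Differentiation under the expectation is justified because the variance is at least $\varepsilon^2$.

The function $\psi$ is the density of the measure

$$\mathcal B\mapsto E\big[g'\Delta g\;\mathbf 1\{Q_s+\varepsilon\xi\in\mathcal B\}\big].$$

In an orthonormal eigenbasis of $B_s$, we have $Q_s=\sum_jc_jz_j^2$ and $g'\Delta g=\sum_{i,j}d_{ij}z_iz_j$, with iid standard normal $z_j$ and $d_{jj}\ge0$. The terms with $i\ne j$ contribute nothing, by the symmetry $z_i\mapsto-z_i$. Hence, by (5),

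$$\psi=\sum_jd_{jj}f_{c_j}.$$

The form $Q_s+c_j\eta$ has all coefficients at least $-y$. Its mean is $\operatorname{tr}W-my+2c_j$, which is at most $-2y$ by (9). Proposition 10 gives $f'_{c_j}(0)\le0$ for every $j$. Therefore $\psi'(0)\le0$, as required.

**Part (b).** Let $\lambda\in\mathbb R^{m+1}$ be the spectrum of $G$. Its nonzero entries are the nonzero eigenvalues of $ZZ'=W+xx'$. The sum of the $k$ largest eigenvalues is a subadditive function of a symmetric matrix, and the trace is additive. Hence

$$\lambda\prec(\ell_1+y,\ell_2,\dots,\ell_m,0),$$

with equality if $Wx=\ell_1x$. Subtracting $y$ from every entry shows that the spectrum of $G-yI$ is majorized by

$$c^*=(\ell_1,\ \ell_2-y,\ \dots,\ \ell_m-y,\ -y).$$

The form with coefficients $c^*$ is positive with probability $\pi^*(y)$. Moreover, since $y\ge b(W)$,

$$\sum_jc_j^*+2(c_1^*+c_2^*)+2y=\operatorname{tr}W-my+2\ell_1+2\ell_2\le0.$$

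Proposition 12, with $\kappa=0$ and $\beta=y$, gives $\pi_0\le\pi^*(y)$. ∎

## C Proof of Lemma 6

We first need a monotonicity property of Student tails.

**Proposition 13.** *For real $\nu\ge5$, let $V_\nu\sim\chi^2(\nu)$ be independent of $g_1$, and put*

$$H(\nu)=P\Big(g_1^2>\frac{3}{\nu-2}V_\nu\Big).$$

*Then $H$ is nondecreasing, and $H(5)=\alpha_0$.*

*Proof.* In polar coordinates on $\mathbb R^6$,

$$H(5)=\frac{\int_0^{\pi/4}\sin^4\phi\,d\phi}{\int_0^{\pi/2}\sin^4\phi\,d\phi}=\frac12-\frac4{3\pi}.$$

We use Craig's (1991) formula

$$P(g_1^2>t)=\frac2\pi\int_0^\infty e^{-t(1+s^2)/2}\frac{ds}{1+s^2},$$

which can be checked by differentiating in $t$. Put $y=3/(\nu-2)$ and $x=y(1+s^2)$. Then $H(\nu)$ is the total mass of the measure

$$d\tau=\frac2\pi(1+x)^{-\nu/2}\frac{ds}{1+s^2}\qquad(s>0).$$

Let $I_0=\int x\,d\tau$ and $I_1=\int\frac x{1+x}\,d\tau$. Since $\partial x/\partial\nu=-x/(\nu-2)$,

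$$2H'(\nu)=\frac\nu{\nu-2}I_1-\int\log(1+x)\,d\tau.$$

For $j=0,1$ we have $I_j=\frac{2y}\pi\int_0^\infty(1+y+ys^2)^{-\nu/2-j}\,ds$. Evaluating these beta integrals gives

$$\frac{I_0}{I_1}=\frac{(1+y)\nu}{\nu-1}=\frac{\nu(\nu+1)}{(\nu-1)(\nu-2)}\le\frac{\nu^2}{(\nu-2)^2},$$

because $(\nu+1)(\nu-2)\le\nu(\nu-1)$. Finally, $\log(1+x)\le x/\sqrt{1+x}$, so the Cauchy–Schwarz inequality yields

$$\int\log(1+x)\,d\tau\le\sqrt{I_0I_1}\le\frac\nu{\nu-2}I_1.$$

Thus $H'\ge0$. ∎

**Part (a) of Lemma 6.** By scaling, assume $\ell_1=1$, and put $y=a(W)\le1$. If $m\le5$, then $\pi(y)\ge P(g_1^2>V_5)=\alpha_0$.

Suppose that $m\ge6$. Since $\operatorname{tr}W\ge1$, we have $3/(m-2)\le y\le1$. Hence $\nu=2+3/y$ lies in $[5,m]$. The definition of $a(W)$ also gives

$$\kappa:=(m-2)y-\operatorname{tr}W-2\le0.$$

Split $V=V_\nu+V_{m-\nu}$ into independent chi-square variables, omitting the second if $\nu=m$. Set

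$$Q=\kappa+\sum_{i=1}^m\ell_ig_i^2-yV_\nu-yV_{m-\nu}.$$

Then $\pi(y)\ge P(Q>0)$ and $EQ=-2-2y$.

Apply Proposition 11 with $\beta=y$ and $\gamma=1$, replacing every variable except $g_1^2$ and $V_\nu$ by its mean. This replacement preserves $EQ$, and $E(g_1^2-yV_\nu)=1-y\nu=-2-2y$. The resulting form is therefore exactly $g_1^2-yV_\nu$. By Proposition 13,

$$\pi(y)\ge H(\nu)\ge\alpha_0.$$

**Part (b) of Lemma 6.** Put

$$y=\frac{\operatorname{tr}W+2\ell_1+2\ell_2}{m+4}\le\ell_1,\qquad\gamma=\max\{\ell_2-y,0\}.$$

Then $\pi^*(y)=P(Q^*>0)$, where

$$Q^*=\ell_1g_1^2+\sum_{i=2}^m(\ell_i-y)g_i^2-yg_0^2.$$

Its mean is $EQ^*=4y-2\ell_1-2\ell_2\ge-2\ell_1-2\gamma$. The shifted form

$$Q=Q^*-EQ^*-2\ell_1-2\gamma$$

therefore satisfies $Q\le Q^*$ and $EQ+2\gamma+2y=2(y-\ell_1)\le0$.

Apply Proposition 11 with $\beta=y$. Keep $g_1^2$, keep $g_2^2$ if $\gamma>0$, and replace every other variable by its mean. This gives

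$$\pi^*(y)\ge P\big(\ell_1g_1^2+\gamma g_2^2>3(\ell_1+\gamma)\big),$$

where $g_2$ is an extra independent standard normal variable if $m=1$.

Now apply Proposition 12 with $\beta=0$, $\kappa=-3(\ell_1+\gamma)$ and $c^*=(\ell_1,\gamma)$, taking both entries of $c$ equal to $(\ell_1+\gamma)/2$. The last probability is at least $P(\chi^2(2)>6)=e^{-3}$. ∎
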